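# How well eigenvalues and eigenspace distances determine the bisection width

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anjos and Neto bound the optimum of graph partitioning with prescribed sizes by means of all the eigenvalues of the graph and the distances from partition vectors to the spans of the leading eigenvectors. We determine how well these data can estimate the weight of the cut edges. For two parts and nonnegative integer weights, their diagonally perturbed bound is within a factor Λ²/2 of the minimum cut weight, where Λ is the largest Laplacian eigenvalue. The constant 1/2 is asymptotically attained on connected regular graphs. Moreover, no other formula in the same data has a better constant: we construct pairs of disconnected regular simple graphs with identical eigenvalues and identical distances whose bisection widths differ by a factor (1/2 − o(1))Λ². For three or more equal parts, the bound can be off by a factor linear in the order of a connected cubic graph, whatever parameter and diagonal perturbation are used.

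## 1. Introduction

Let $G=(V,E)$ be a graph on $n$ nodes with nonnegative edge weights of total $w[V]$, and let $m_1,\dots,m_k$ be positive integers with sum $n$. Among the partitions of $V$ into parts of these sizes, let $Z^*$ be the largest weight kept inside the parts. Then $w[V]-Z^*$ is the least weight of the edges between parts, and all ratios below refer to this quantity.

We first fix some notation. Let $W$ be the weighted adjacency matrix and $L$ the Laplacian, with eigenvalues $0=\mu_1\le\dots\le\mu_n=\Lambda$. For $S\subseteq V$, let $\chi_S$ be its incidence vector and $\operatorname{cut}(S)=\chi_S^TL\chi_S$. When $k=2$ we write $b(G)=w[V]-Z^*$. For $m_1=m_2$ this is the *bisection width*. The order of a graph $X$ is denoted by $|X|$.

The classical eigenvalue bounds on $Z^*$ are due to Donath and Hoffman [6], Boppana [4], and Rendl and Wolkowicz [13]. They use a few extreme eigenvalues. Bounds using the whole spectrum were developed by Ben-Ameur and Neto [3] for maximum cut, and by Anjos and Neto for maximum $k$-cut [2] and for prescribed sizes [1]. Related distances appear in duality gap estimates for binary quadratic programs [11, 14].

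To state the bound of [1], let $\widehat W$ be $W$ plus a diagonal matrix of trace zero. Let $\lambda_1\ge\dots\ge\lambda_n$ be its eigenvalues, with orthonormal eigenvectors $\nu_1,\dots,\nu_n$. For $r\ne1$, let $d_{i,l}$ be the distance from $\{\mathbf 1+(r-1)\chi_S:|S|=m_i\}$ to the span of $\nu_1,\dots,\nu_l$.

**Proposition 1.1.** [1] *For every $r\neq1$,*

$$Z^*\le\frac{1}{2(r-1)^2}\Big[\lambda_1n(k+r^2-1)-2w[V](2r+k-2)+\sum_{l=1}^{n-1}(\lambda_{l+1}-\lambda_l)\sum_{i=1}^kd_{i,l}^2\Big].\tag{1}$$

By *the distances* we mean the $d_{i,l}$ with $\lambda_l>\lambda_{l+1}$. The others depend on the choice of eigenbasis and do not contribute to (1).

The quality of (1) is assessed in [1] mainly by experiment, and we know of no worst-case analysis. The simpler bounds have no bounded ratio even in degree two. A cycle of even order has bisection width 2, while the bound $n\mu_2/4$ and the basic semidefinite relaxation give $O(1/n)$. The closest negative results known to us concern the cuts produced by spectral heuristics [8, 16], and Haemers' cospectral regular graphs with different edge-connectivity [9]. They do not address the distances, which already involve a minimization over all feasible parts.

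We show that, for unweighted graphs, the eigenvalues and distances determine the bisection width up to a factor $\Lambda^2/2$, and asymptotically no better. Formula (1), with the perturbation proposed in [1], achieves this factor.

Section 2 proves the guarantee, and Section 3 shows that it is tight for (1). Section 4 contains the main result, which extends the tightness to every bound using the same data. Section 5 treats three or more parts, and Section 6 concludes.

## 2. A guarantee for two parts

For $t\ge0$, let $P_t$ be the orthogonal projector onto the eigenspaces of $L$ with eigenvalue greater than $t$. We call $T_S(t)=\|P_t\chi_S\|^2$ the *tail* of $S$. It satisfies $\operatorname{cut}(S)=\int_0^\infty T_S(t)\,dt$. Tails are unchanged by complementation and are additive over connected components. A component $X$ with $\mu_2(X)>t$ that contains $s$ nodes of $S$ contributes exactly

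$$s\,(1-s/|X|).\tag{2}$$

For $k=2$, define

$$\delta_G(t)=\min_{|S|=m_1}T_S(t),\qquad\beta(G)=\int_0^\infty\delta_G(t)\,dt .$$

The perturbation proposed in [1, Section 4] is the one minimizing $\lambda_1$.

**Proposition 2.1.** *Let $k=2$, and use the perturbation minimizing $\lambda_1$. For every $r\ne1$, the distances are given by $d_{i,l}^2=(r-1)^2\delta_G(\mu_l)$, and (1) reads $b(G)\ge\beta(G)$. For a regular graph this perturbation is zero.*

*Proof.* Put $\bar d=2w[V]/n$. Since $\mathbf 1^T\widehat W\mathbf 1=n\bar d$, we have $\lambda_1\ge\bar d$. Equality forces $\widehat W\mathbf 1=\bar d\,\mathbf 1$, that is, $\widehat W=\bar dI-L$. This matrix attains equality because $L\succeq0$, and it equals $W$ for a regular graph.

Thus $\lambda_l=\bar d-\mu_l$. If $\mu_l<\mu_{l+1}$, the span of $\nu_1,\dots,\nu_l$ contains $\mathbf 1$, which gives the formula for $d_{i,l}$. The first two terms in the bracket of (1) add up to $2w[V](r-1)^2$, and the last is $-2(r-1)^2\beta(G)$. ∎

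**Theorem 2.2.** *Let the weights be nonnegative integers, not all zero. For $k=2$ and any prescribed sizes,*

$$\beta(G)\le b(G)\le\tfrac12\Lambda^2\beta(G).$$

*Proof.* The first inequality is Proposition 2.1. For the second, fix $S$ and let $e_x$ be the weight of the cut edges at the node $x$. Then $|(L\chi_S)_x|=e_x$ and $\sum_xe_x=2\operatorname{cut}(S)$. The function $\mu(\mu-t)$ is nonpositive on $[0,t]$ and at most $\Lambda^2$ on $(t,\Lambda]$. Hence

$$\Lambda^2T_S(t)\ge\chi_S^TL(L-tI)\chi_S=\sum_{x\in V}e_x(e_x-1)+(2-t)\operatorname{cut}(S).\tag{3}$$

Each $e_x$ is an integer, so $e_x(e_x-1)\ge0$. Therefore $\delta_G(t)\ge(2-t)b(G)/\Lambda^2$ on $[0,2]$, and integration gives the result. ∎

**Remark.** An unweighted graph of maximum degree $\Delta$ has $\Lambda\le2\Delta$, so its ratio is at most $2\Delta^2$, whatever its order. This does not give an approximation algorithm, since the distances are hard to compute in general [1].

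## 3. On the tightness of the guarantee

From now on all graphs are simple and unweighted. In this section and the next, $k=2$ and $m_1=m_2=n/2$, and a *bisection* is a set of $n/2$ nodes.

**Theorem 3.1.** *For every $\varepsilon>0$ and every sufficiently large $D$, there are arbitrarily large connected $D$-regular graphs with $b(G)\ge(\frac12-\varepsilon)\Lambda^2\beta(G)$.*

The minimum defining $\delta_G(t)$ may be attained by a different bisection for each $t$. We exploit this by providing a family of bisections, each nearly tight in (3) at its own value of $t$.

Fix an odd integer $J\ge9$. Unless stated otherwise, asymptotic notation refers to $D\to\infty$ with $J$ fixed, uniformly in all other quantities. We always assume $D$ large in terms of $J$.

### 3.1. Blocks and dumbbells

A *block* is a $D$-regular graph that has a perfect matching and whose Laplacian eigenvalues on $\mathbf 1^\perp$ lie in $[D-3\sqrt D,\,D+3\sqrt D]$.

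Friedman's theorem [7] (see also [5]) states the following. For fixed $d\ge3$ and $\eta>0$, with probability tending to one, all nontrivial adjacency eigenvalues of a random $d$-regular graph of large even order have modulus at most $2\sqrt{d-1}+\eta$. Take $d=D-1$ and add a perfect matching of the complement, which exists by Dirac's theorem. This shows that blocks of every sufficiently large even order exist.

Let $c$ be even. To *join two blocks by $c$ edges*, delete a matching of $c/2$ edges from each, and connect the $c$ freed nodes of one to those of the other by a matching. Degrees are preserved, and the Laplacian changes by a matrix of norm at most 2. Two blocks joined in this way form a *dumbbell*. By Weyl's inequalities, a dumbbell satisfies

$$\mu_3\ge D-3\sqrt D-2,\qquad\Lambda\le D+3\sqrt D+2.\tag{4}$$

Call a component *rigid* if its second Laplacian eigenvalue is at least $4J$. In particular, a component consisting of one block is rigid.

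Suppose that every component of a graph is rigid or a dumbbell. Its *cells* are the blocks of the dumbbells and the remaining components. A *rounding* $\tilde S$ of a set $S$ is a union of cells chosen by majority, with ties broken arbitrarily. Nodes on which $S$ and $\tilde S$ differ are *misplaced*. Let $z_B\le|B|/2$ be their number in the cell $B$, and let $z=\sum_Bz_B$.

**Lemma 3.2.** *In this setting the following hold.*

*(a) $\operatorname{cut}(S)\ge2Jz$. If $\tilde S$ separates two blocks joined by $c$ edges, then also $\operatorname{cut}(S)\ge c$.*

*(b) For $0\le t<2$, we have $T_S(t)\ge(1-o(1))\sum_Bz_B(1-z_B/|B|)^2\ge z/5$.*

*Proof.* Put $\rho_B=1-z_B/|B|\ge\frac12$. In a rigid component $B$, at least $4J\rho_Bz_B$ edges connect misplaced nodes to the other nodes of $B$. In a block $B$ of a dumbbell, allowing for the deleted matching, the number of such edges is at least

$$\big((D-3\sqrt D)\rho_B-1\big)z_B.\tag{5}$$

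All these edges are cut, and both quantities are at least $2Jz_B$. If $\tilde S$ separates two blocks joined by $c$ edges, then at least $c-z$ of the joining edges are cut as well. This proves (a).

For rigid components, (b) follows from (2). For a dumbbell, apply (3) to that component and keep only the terms $e_x(e_x-1)$ of misplaced nodes. By (5) and convexity, those in $B$ add up to at least $(1-o(1))D^2\rho_B^2z_B$. Now use (4). ∎

Let $u$ be a large even integer, let $c=Ju$, and let $N>J^2$ be odd. Put

$$\mathcal I=\{J,J+2,\dots,J^2\}\cup\{N\}.$$

For $i\in\mathcal I$, let $H_i$ consist of two blocks of order $iu$ joined by $c$ edges. Give $H_i$ two separate *companion* blocks, of orders $(i-1)u$ and $(i+1)u$. Let $F$ be the disjoint union of all the $H_i$ and their companions.

The $H_i$ together contain half of the nodes of $F$. The number $|F|/2$ and the order of each component of $F$ are multiples of $2u$.

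**Lemma 3.3.** *For every $t\ge0$ there is $A\subseteq V(F)$ with $|A|=|F|/2+u$ and $T_A(t)\le\psi(t)$, where*

$$\psi(t)=\begin{cases}u,&0\le t<2J/N,\\[2pt] (2-t+4/J)\,c/(D-4\sqrt D)^2,&2J/N\le t<2,\\[2pt] 0,&t\ge2.\end{cases}$$

*Proof.* In the first range, take all the $H_i$ and any $u$ further nodes of $F$.

For the other ranges, put $\theta_i=2J/i$. Let $B$ be a block of $H_i$, and consider the vector $f=\chi_B-\frac12\mathbf 1$ on $H_i$. We have $\|f\|^2=iu/2$, $f^TLf=c$ and $\|Lf\|^2=2c$. It follows that $\mu_2(H_i)\le\theta_i$ and

$$\|(L-\theta_iI)f\|^2=(2-\theta_i)c.$$

If $t\ge\theta_i$, every eigenvalue of $H_i$ above $t$ is at least $\mu_3(H_i)$. By (4),

$$T_B(t)\le(2-\theta_i)\,c/(D-4\sqrt D)^2.$$

Let $A$ consist of $B$, the larger companion of $H_i$, and all $H_j$ with $j\ne i$. It has the required size and the same tail as $B$.

Choose the largest $\theta_i\le t$. For $t\ge2$ this is $\theta_J=2$. Otherwise $t-\theta_i\le4/J$, because consecutive values of $\theta_i$ differ by at most $4/J$. ∎

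### 3.2. Proof of Theorem 3.1

Fix $N\ge D^3$, and let $G_0$ be the disjoint union of $F$ and a block of order $2u$. Then $n/2=|F|/2+u$, so $\delta_{G_0}\le\psi$.

Let $S$ be a bisection of $G_0$. If $\tilde S$ separates no dumbbell, then $|\tilde S|$ is a multiple of $2u$, and hence $z\ge u$. In either case Lemma 3.2(a) gives $\operatorname{cut}(S)\ge c$.

Now order the components of $G_0$, and join a block of each to a block of the next by two edges, using pairwise disjoint deleted edges. The resulting graph $G$ is connected and $D$-regular, with $\Lambda\le D+3\sqrt D+4$.

In this paragraph, let $u\to\infty$ with $J,D,N$ fixed. Only $O(1)$ edges have changed, so $b(G)\ge c-O(1)$. For any fixed polynomial $\phi$, the values of $\chi_S^T\phi(L)\chi_S$ in $G$ and $G_0$ differ by $O(1)$, uniformly in $S$. By uniform approximation, they differ by $o(u)$ for any fixed continuous $\phi$ on $[0,2D]$. Given $0\le t'<t$, take $\phi$ with values in $[0,1]$, equal to 0 up to $t'$ and to 1 from $t$ on. This gives $\delta_G(t)\le\psi(t')+o(u)$. The function $\psi/u$ does not depend on $u$ and is piecewise continuous. The functions $\delta_G/u$ are uniformly bounded and vanish beyond $2D$. Letting $t'\uparrow t$ and applying the reverse Fatou lemma, we obtain

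$$\limsup_{u\to\infty}\frac{\beta(G)}{c}\le\frac1c\int_0^2\psi(t)\,dt\le\frac2N+\frac{2+8/J}{(D-4\sqrt D)^2}.$$

Taking $J$, then $D$, then $u$ large proves the theorem. ∎

## 4. Graphs with the same eigenvalues and distances

Theorem 3.1 leaves open whether a different formula could make better use of the same data. The next theorem rules this out in the worst case.

**Theorem 4.1.** *For every $\varepsilon>0$ and every sufficiently large $D$, there are disconnected $D$-regular simple graphs $G$ and $G'$ with the same spectrum such that $\delta_G(t)=\delta_{G'}(t)$ for all $t\ge0$, and*

$$b(G)\ge\big(\tfrac12-\varepsilon\big)\Lambda^2\,b(G')>0.$$

By Proposition 2.1, the two graphs have the same distances for every $r$. A lower bound computed from these data takes the same value on both, and that value is at most $b(G')$. This gives the following.

**Corollary 4.2.** *Let $\Phi$ be any function of the eigenvalues and of the distances, for all values of $r$, that is a lower bound on the bisection width of every regular simple graph. For every $\varepsilon>0$ and all large $D$, some $D$-regular graph has $b(G)>0$ and $b(G)\ge(\frac12-\varepsilon)\Lambda^2\Phi(G)$.*

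Both graphs will contain $F$, which keeps $\delta$ below $\psi$. The graph $G'$ will have an additional cheap bisection. To leave the distances unchanged, its tail must stay above $\delta_G$. To be cheap enough, the area under its tail must be close to that under $\psi$. We therefore need a tail that decreases almost linearly on $[0,2]$.

### 4.1. Two more ingredients

Set $K=4J$ and $\sigma=1+4/J<\frac32$. Let $a\ge D$ be an even integer, large enough for all the blocks below to exist. For $0\le t<2$, put

$$\kappa=\kappa(t)=\frac t{2\sigma}+\frac2K<1.$$

**Lemma 4.3.** *There is a $D$-regular graph $C$ of order $Ka$, with $\Lambda\le(1+o(1))D$, such that:*

*(a) some set of $a$ nodes has cut at most $\sigma a$;*

*(b) every set $S$ of $s$ nodes satisfies $T_S(t)\ge s-\kappa s^2/a-o(a)$ for $0\le t<2$.*

*Proof.* Let $g:\mathbb Z_K\to\{\pm1\}$ equal 1 exactly on $0,\dots,K/2-1$, and define

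$$p_x=\Big|\frac1K\sum_{j}g(j)e^{2\pi\mathrm i jx/K}\Big|^2\qquad(x\in\mathbb Z_K).$$

Then $p_x=p_{-x}\ge0$, and $p_x=0$ for even $x$. For $|j|\le K/2$,

$$\sum_xp_xe^{2\pi\mathrm i jx/K}=\frac1K\sum_lg(l)g(l+j)=1-\frac{4|j|}K.\tag{6}$$

In particular $\sum_xp_x=1$. Since $p_0=p_{K/2}=0$, symmetry gives $p_x\le\frac12$.

Take $K$ blocks of order $a$, indexed by $\mathbb Z_K$. For each pair $\{x,y\}$, join blocks $x$ and $y$ by $2\lfloor\sigma ap_{x-y}/2\rfloor$ edges. Each join needs a matching of at most $3a/8$ edges in what remains of the block. Such a matching exists, since Vizing's theorem provides one with at least $a(D-K)/(2D+2)$ edges. Call the result $C$. Any one block proves (a).

Write $L=L_0+L_1$, where $L_0$ is the Laplacian of the original blocks and $\|L_1\|\le K^2$. Weyl's inequalities give the bound on $\Lambda$, and show that $L$ has at most $K$ eigenvalues below 2.

Let $\Pi$ be the projector onto the vectors that are constant on each block. On this space, $\Pi L_1\Pi=\Pi L\Pi$ differs in norm by $O(1/a)$ from the circulant $Q=\sigma\big(I-(p_{x-y})\big)$. By (6), the eigenvalues of $Q$ are $4\sigma|j|/K$ for $-K/2<j\le K/2$.

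Let $U$ be the span of the eigenvectors of $Q$ with eigenvalue at most $t+2\sigma/K$. Counting these gives $\dim U\le\kappa K$. By cyclic symmetry, the projector $P_U$ has constant diagonal $\dim U/(Ka)$. Its entries therefore have modulus at most $\kappa/a$, and

$$\|P_U\chi_S\|^2\le\kappa s^2/a.$$

Let $\nu$ be a unit eigenvector of $L$ with eigenvalue $\mu\le t$. Then $\|L_0\nu\|\le2+K^2$, so $\|\nu-\Pi\nu\|=O(1/D)$. From $\mu\Pi\nu=\Pi L_1\nu$ we get $\|(Q-\mu I)\Pi\nu\|=o(1)$. The eigenvalues of $Q$ omitted from $U$ exceed $\mu$ by at least $2\sigma/K$, so $\nu$ is within $o(1)$ of $U$.

The kernel of $P_t$ has dimension at most $K$, so each of its unit vectors is also within $o(1)$ of $U$. Hence

$$\|(I-P_t)\chi_S\|\le\|P_U\chi_S\|+o(\sqrt s).$$

Squaring and using $\|P_U\chi_S\|^2\le s\le Ka$ gives (b). ∎

The second ingredient is an instance of Sunada's method [15]. It uses a known pair of actions of the Klein four-group, see [12]. Put $q=4J+2$.

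**Lemma 4.4.** *For every sufficiently large multiple $M$ of $q^2$, there are cospectral $D$-regular graphs $Y$ and $Y'$ with $\Lambda\le(1+o(1))D$ and all components rigid. The components of $Y$ have orders $4M,4M,4M$, and those of $Y'$ have orders $8M,2M,2M$.*

*Proof.* Consider two actions of $\mathbb Z_2^2$ on six points. The first has three orbits of size two, with three distinct stabilizers. The second has a regular orbit and two fixed points. Both permutation representations contain the trivial character three times, once per orbit, and each other character once.

For either action, let $\pi_1,\pi_2$ be the permutation matrices of the two generators, and let $A$ be the adjacency matrix of the complete graph on $q$ nodes. Then

$$\pi_1\otimes A\otimes I+\pi_2\otimes I\otimes A$$

is the adjacency matrix of a simple $(2q-2)$-regular graph. Its eigenvalues are $s_1\alpha+s_2\alpha'$, where $(s_1,s_2)\in\{\pm1\}^2$ runs over the characters present and $\alpha,\alpha'\in\{q-1,-1\}$ run over the eigenvalues of $A$. So the two graphs are cospectral.

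The eigenvalue $2q-2$ occurs once per orbit, and all others are at most $q$. Thus the components correspond to the orbits and have second Laplacian eigenvalue at least $q-2=4J$.

Take the Cartesian product of each graph with the same block of degree $D-2q+2$ and order $2M/q^2$. Laplacian eigenvalues add under this product, and the lemma follows. ∎

### 4.2. The two graphs

We now choose

$$u=\Big\lfloor\frac{D^2}{2\sigma JK}\Big\rfloor Ka,\qquad\text{so that}\qquad c=Ju=(1-o(1))\frac{D^2a}{2\sigma},\quad Ka=o(u).\tag{7}$$

Let $n_0=2u+\sum_{i\in\mathcal I,\,i\le J^2}4iu$, and note that $n_0\ge36u$. Let $M\ge n_0$ be a multiple of $2q^2u$ for which Lemma 4.4 applies.

Let $R$ consist of blocks of orders $2M+u-a$ and $11M-u+a$, joined by two edges. It is connected, so we can choose the odd integer $N$ with

$$Nu\ge15M\qquad\text{and}\qquad2J/N\le\mu_2(R).\tag{8}$$

Let $\Gamma$ be the disjoint union of $F$, $C$, $R$, a block $B_1$ of order $2u-Ka$, and a block $B_2$ of order $M$. Define the disjoint unions

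$$G=\Gamma\cup Y,\qquad G'=\Gamma\cup Y'.$$

These graphs are $D$-regular and cospectral, with $\Lambda\le(1+o(1))D$, and

$$n/2=|F|/2+u+13M=2Nu+13M+n_0/2.$$

For a bisection $S$ of either graph, we define $\tilde S$ and $z$ on the components outside $C$, where Lemma 3.2 applies. With $s=|S\cap V(C)|$, we have

$$\big|\,|\tilde S|+s-n/2\,\big|\le z.\tag{9}$$

**Lemma 4.5.** *Suppose that $z\le5u$. After complementing $S$ and $\tilde S$ if necessary, one of the following holds.*

*(i) $\tilde S$ contains $R$, and it avoids $B_2$ and $Y$ (respectively $Y'$).*

*(ii) The graph is $G'$, and $\tilde S$ meets $R$ exactly in its smaller block.*

*Proof.* By (9), $|\tilde S|$ is within $6u$ of $n/2$. Suppose $\tilde S$ contains $j$ of the four cells given by $H_N$ and its companions. Then

$$|j-2|Nu\le13M+n_0/2+7u<15M,$$

so $j=2$.

Next consider the cells of $\tilde S$ in $R$, $B_2$ and $Y$ (or $Y'$). Their total order is within $u$ of a multiple $j'M$, and $|j'-13|M\le n_0/2+8u<M$. So $j'=13$.

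In units of $M$, the blocks of $R$ count for 2 and 11. The other cells count for $1,4,4,4$ in $G$, and for $1,8,2,2$ in $G'$. If $\tilde S$ does not separate $R$, we obtain (i). Otherwise we may assume that it contains the smaller block. The other cells must then supply 11 units, which is impossible in $G$. ∎

### 4.3. The bisection widths

**Proposition 4.6.** *$b(G)\ge c$ and $b(G')\le\sigma a+2$.*

*Proof.* Suppose a bisection $S$ of $G$ has cut less than $c$. By Lemma 3.2(a), $z<u/2$ and $\tilde S$ separates no $H_i$. By Lemma 4.5, it does not separate $R$ either. Hence $|\tilde S|$ is congruent to $0$ or $-Ka$ modulo $2u$, whereas $n/2\equiv u$. Since $0\le s\le Ka$, inequality (9) gives $z\ge u-Ka\ge u/2$, a contradiction.

In $G'$, take all the $H_i$, the smaller block of $R$, the block $B_2$, components of $Y'$ of orders $8M$ and $2M$, and the set from Lemma 4.3(a). This set has $|F|/2+u+13M$ nodes and cut at most $\sigma a+2$. ∎

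### 4.4. The distances

**Proposition 4.7.** *$\delta_G(t)=\delta_{G'}(t)$ for every $t\ge0$.*

*Proof.* Let $\delta^*(t)$ be the least tail of a set of $n/2$ nodes contained in $\Gamma$. It is the same in both graphs and is an upper bound on both $\delta_G(t)$ and $\delta_{G'}(t)$. Adding all of $R$ to the set from Lemma 3.3 shows that

$$\delta^*(t)\le\psi(t)\le u.$$

Suppose that a bisection $S$ of $G$ or $G'$ has $T_S(t)<\delta^*(t)$. Then $t<2$, and Lemma 3.2(b) gives $z\le5u$. We derive a contradiction in each case of Lemma 4.5.

*Case (i).* Let $e\le5u$ be the number of nodes of $S$ in $B_2$ and $Y$ (or $Y'$). These components have order at least $M$. By (2), their contribution to the tail is

$$\sum_B\big(z_B-z_B^2/|B|\big)\ge e-e^2/M.$$

Replacing these nodes by $e$ nodes of $B_2$ makes the contribution exactly $e-e^2/M$. We obtain a bisection inside $\Gamma$ with tail less than $\delta^*(t)$, which is impossible.

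*Case (ii).* The set $S$ contains between $M$ and $3M$ of the $13M$ nodes of $R$. If $t<\mu_2(R)$, then (2) gives $T_S(t)\ge12M/13>u$. So $t\ge\mu_2(R)$, and (7) and (8) give

$$T_S(t)<\psi(t)=\frac a{2\sigma}\Big(2-t+\frac4J+o(1)\Big)\le a.\tag{10}$$

By Lemma 3.2(b), $z\le5a=o(u)$. All cells have order at least $u$, so the same lemma shows that the components outside $C$ contribute at least $z-o(a)$ to the tail.

The number $n/2$ and the orders of all cells outside $R$ are multiples of $Ka$. Thus $|\tilde S|\equiv-a\pmod{Ka}$. By (9), $s-a$ is within $z$ of a multiple of $Ka$. As $0\le s\le Ka$, this gives $z\ge\min\{|s-a|,a\}$.

Write $s=(1+y)a$. Adding the contribution of $C$ from Lemma 4.3(b), we get

$$T_S(t)/a\ge\min\{|y|,1\}+\max\{0,\;1+y-\kappa(1+y)^2\}-o(1).$$

The first two terms add up to at least $1-\kappa$:

- If $|y|\ge1-\kappa$, the first term suffices.
- If $-(1-\kappa)<y\le0$, the sum is at least $1-\kappa(1+y)^2\ge1-\kappa$.
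- If $0<y<1-\kappa$, the sum is at least $1-\kappa+y(2-2\kappa-\kappa y)\ge1-\kappa$.

Therefore

$$T_S(t)\ge(1-\kappa-o(1))\,a=\frac a{2\sigma}\Big(2-t+\frac{8-\sigma}J-o(1)\Big).$$

Since $8-\sigma>6$, this contradicts (10) for large $D$. ∎

*Proof of Theorem 4.1.* The graphs are cospectral, and $\delta_G=\delta_{G'}$ by Proposition 4.7. Theorem 2.2 gives

$$b(G')\ge\beta(G')=\beta(G)\ge2c/\Lambda^2>0.$$

By Proposition 4.6 and (7),

$$\frac{b(G)}{b(G')}\ge\frac c{\sigma a+2}\ge(1-o(1))\frac{\Lambda^2}{2\sigma^2}.$$

Since $\sigma=1+4/J$, it suffices to take $J$, and then $D$, large. ∎

## 5. Three or more parts

The restriction to two parts in Theorem 2.2 is necessary, even if $r$ and the diagonal are chosen freely. The reason is that (1) treats each part separately. Our example adapts the Petersen graph instance used by Kurpisz et al. [10] for the configuration linear program in scheduling.

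**Proposition 5.1.** *For each fixed $k\ge3$ there are arbitrarily large connected cubic graphs, of order $n$ divisible by $k$, with the following properties. Every partition into $k$ equal parts cuts $\Omega(n)$ edges. The right-hand side of (1) is at least $|E|-2(k+11)$ for every $r\ne1$ and every diagonal perturbation of trace zero.*

*Proof.* Label the nodes of the Petersen graph $0,\dots,9$. Put $m_0=\sum_{x=0}^94^x$, and let $h$ be large and even. For each Petersen edge $xy$, take a cubic graph of order $(4^x+4^y)h$. Add $k-3$ cubic graphs of order $m_0h$. By Friedman's theorem, all these $k+12$ *pieces* can be chosen with $\mu_2\ge1/10$.

Join consecutive pieces by two edges, deleting only edges outside fixed spanning trees. This gives a connected cubic graph of order $n=km_0h$ with $2(k+11)$ joining edges.

Consider a partition into equal parts that cuts $e$ edges. Move each piece entirely into a part that contains the largest share of it. If a piece $X$ has $x_i$ nodes in part $i$, the number of its original edges that are cut is at least

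$$\frac1{20}\sum_ix_i(1-x_i/|X|)\ge\frac1{20}\big(|X|-\max_ix_i\big).$$

So at most $20(e+2k+22)$ nodes move.

If fewer than $h$ nodes move, each new part still has $m_0h$ nodes, since its size is a multiple of $h$. The Petersen edges then fall into three classes, each satisfying $\sum_x\deg(x)4^x=m_0$. By uniqueness of base-4 expansions, each class is a perfect matching. But the Petersen graph is not 3-edge-colourable. Hence $e\ge h/20-2k-22$.

On the other hand, the Petersen graph has six perfect matchings, and each edge lies in exactly two. Let each of $S_1,S_2,S_3$ be the union of the pieces of a uniformly random perfect matching. Let $S_4,\dots,S_k$ be the extra pieces. Then $|S_i|=n/k$ and $\sum_i\mathbb E\chi_{S_i}=\mathbf 1$.

Put $y_i=\mathbf 1+(r-1)\chi_{S_i}$. Expanding in the eigenbasis and summing by parts gives

$$y_i^T\widehat Wy_i\le\lambda_1\|y_i\|^2+\sum_l(\lambda_{l+1}-\lambda_l)d_{i,l}^2.$$

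Let $w[S_i]$ be the number of edges inside $S_i$. Since the perturbation has trace zero,

$$\sum_i\mathbb E\,y_i^T\widehat Wy_i=2w[V](2r+k-2)+2(r-1)^2\sum_i\mathbb E\,w[S_i].$$

Also $\sum_i\|y_i\|^2=n(k+r^2-1)$. So the right-hand side of (1) is at least $\sum_i\mathbb E\,w[S_i]$, and every edge inside a piece contributes exactly 1 to this sum. ∎

## 6. Conclusion

For the bisection width of unweighted graphs, the bound of [1] with its proposed perturbation has worst-case ratio $(\frac12+o(1))\Lambda^2$. No bound computed from the same eigenvalues and distances, and valid for all regular graphs, improves the constant.

Two questions remain open. The pairs in Theorem 4.1 are disconnected, and we do not know whether connected pairs with exactly equal distances can reach the same ratio. In terms of the maximum degree $\Delta$, our results place the worst-case ratio between $(\frac12-o(1))\Delta^2$ and $2\Delta^2$, without determining the constant.
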